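# Hearing the Architecture of a Linear-Width Neural Network from the Spectra of Its Conjugate Kernel and Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the depth and the ordered layer widths of a random linear-width network can be recovered from the limit eigenvalue distribution of its Conjugate Kernel (CK) or Neural Tangent Kernel (NTK). Consider nonlinear activations with a nonzero linear component. We show that two different architectures have the same CK spectrum for at most one input spectrum. If they share their depth and activation, there is no such input, so the CK spectrum always determines all widths in their order. Exceptional inputs do exist for other pairs, and outside one trivial case their Stieltjes transforms are transcendental. For the NTK, each pair has finitely many exceptional inputs, and one explicit input spectrum separates all architectures of all depths. The proofs view a network as an algebraic map of the plane and study its invariant curves.

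## 1 Introduction

When the widths of a random network are proportional to the sample size, every hidden layer deforms the spectra of its kernel matrices. Fan and Wang [8] computed this deformation. For the *Conjugate Kernel (CK)*, a layer shrinks the spectrum towards 1 and then applies a Marcenko-Pastur map. For the *Neural Tangent Kernel (NTK)*, the layers interact through a system of fixed-point equations.

We study the inverse question, in the spirit of Kac's question about drums [12]: *can two different architectures produce the same spectrum from the same data?*

Two boundary cases suggest that they often can. If the activation has no linear component, the CK spectrum depends only on the last width. If the activation is linear, the layer maps commute, and the CK spectrum forgets their order. We show that for all other activations the spectrum is almost perfectly rigid.

### 1.1 Summary of contributions

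Our main result applies to every input spectrum allowed in [8], with no genericity condition on the data or the widths. Two architectures have the same CK limit for at most one input spectrum, and for none if their depths and activations agree. For inputs with an algebraic Stieltjes transform, such as white Gaussian inputs, the CK limit also reveals the depth and the size of the linear component of the activation. We construct exceptional inputs to show that "at most one" is sharp.

For the NTK, two architectures of depths $L$ and $\tilde L$ agree for at most $2^{L+\tilde L}$ input spectra, and never for the uniform law on $[0,2]$. This holds even for linear networks.

Finally, we treat Gaussian inputs of unknown covariance. The CK spectrum alone then identifies the network, up to the choice of which layer is called the input. The NTK spectrum does not.

### 1.2 Related literature

Limit spectra of the CK were derived in [14, 13, 4], and for deep networks with general inputs in [8]. Later work gives deterministic equivalents [6, 16] and describes outliers [18]. These works take the architecture as given. To our knowledge, the inverse problem has not been studied.

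The closest result is due to Hayase [11], who proved identifiability of compound Wishart and signal-plus-noise models of known dimensions. Recovery of a population spectrum [7] likewise inverts a single Marcenko-Pastur map of known aspect ratio. In our problem the number of maps, their ratios and their order are unknown. Reconstruction of a network from its input-output function [9] uses far more information than a spectrum.

Several ingredients come from elsewhere. Rao and Edelman [15] described random matrix operations as substitutions in bivariate polynomials. Our counting of poles follows the approach of Halburd [10] to degree growth in discrete equations. The positivity step for exceptional inputs is the perturbation argument of Bercovici and Voiculescu [5]. The covariance recursion in Appendix E is a spectral form of the linearization in [16].

## 2 Background

### 2.1 The network and its limit spectra

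Let $X_0\in\mathbb R^{d_0\times n}$ have the inputs $\mathbf x_\alpha$ as columns, and set
$$X_\ell=d_\ell^{-1/2}\sigma(W_\ell X_{\ell-1})\in\mathbb R^{d_\ell\times n},\qquad K_\ell=X_\ell^\top X_\ell .$$
The CK is $K_L$. The NTK is the Gram matrix of the gradients of the $n$ outputs $\mathbf w^\top X_L$ with respect to all weights.

We work in the setting of [8, Assumption 3.2]:

- The weights are i.i.d. $\mathcal N(0,1)$, the depth $L$ is fixed, and $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for $\ell\ge1$.
- The derivatives $\sigma',\sigma''$ are bounded, and $\sigma(\xi)$ has mean 0 and variance 1 for $\xi\sim\mathcal N(0,1)$.
- The entries of $K_0-\mathrm{Id}$ are uniformly $o(n^{-1/4})$, both $\|K_0\|$ and $\sum_\alpha(\|\mathbf x_\alpha\|^2-1)^2$ are bounded, and the eigenvalue distribution of $K_0$ converges to $\mu_0$.

Put $\theta=\mathbb E[\sigma'(\xi)]^2\in[0,1]$, $a_\sigma=\mathbb E[\sigma'(\xi)^2]$ and $q_\ell=\theta^{L-\ell}$. Let $B_\theta\mu$ be the law of $1-\theta+\theta\lambda$ for $\lambda\sim\mu$. By [8, Theorem 3.4], almost surely $\|K_\ell\|$ stays bounded and $K_\ell$ has the limit spectrum
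$$\mu_\ell=\rho^{\rm MP}_{\gamma_\ell}\boxtimes B_\theta\mu_{\ell-1}.\tag{1}$$
By [8, Lemma 3.5 and Theorem 3.7], the NTK has the same limit spectrum as
$$r_+\mathrm{Id}+N,\qquad N=\sum_{\ell=0}^Lq_\ell K_\ell,\qquad r_+=\sum_{j=1}^L(a_\sigma^j-\theta^j).\tag{2}$$

### 2.2 Transforms and algebraic laws

For a compactly supported law $\mu$, let $G_\mu(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. The $R$-transform $R_\mu(g)=\sum_{k\ge1}\kappa_k(\mu)g^{k-1}$ is defined near $0$ by
$$z=1/g+R_\mu(g)\quad\text{when}\quad g=G_\mu(z).$$
It determines $\mu$, and $\kappa_1,\kappa_2$ are the mean and variance. The Marcenko-Pastur equation for $\rho_\gamma^{\rm MP}\boxtimes\nu$ reads
$$uG(z)=G_\nu(z/u),\qquad u=1-\gamma+\gamma zG(z).\tag{3}$$

We call $\mu$ *algebraic* if $G_\mu$, or equivalently $R_\mu$, is an algebraic function.

Suppose the inputs are i.i.d. $\mathcal N(0,C/d_0)$, where $n/d_0\to\gamma_0\in(0,\infty)$ and $C$ has bounded norm, trace $d_0$ and limit spectrum $\pi$. Then $\mu_0$ is the compound free Poisson law $\mathrm{CP}(\gamma_0,\pi)$, with
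$$R(g)=\int\frac{t}{1-\gamma_0tg}\,d\pi(t).\tag{4}$$
This law is algebraic if $\pi$ has finite support. Every law of finite support is algebraic as well.

## 3 Main results

### 3.1 Architectures and exceptional inputs

Let $\mathcal P$ be the set of compactly supported laws on $[0,\infty)$ with mean 1. These are exactly the input spectra allowed in Section 2.1: any of them is realized by conjugating a suitable diagonal matrix with a typical Haar orthogonal matrix.

**Definition 3.1.** An *architecture* is a tuple $\mathcal A=(\theta;\gamma_1,\dots,\gamma_L)$ with $L\ge1$, $\theta\in(0,1]$ and $\gamma_\ell>0$. For two architectures $\mathcal A,\tilde{\mathcal A}$, let $\mathcal E^{\rm CK}$ be the set of $\mu_0\in\mathcal P$ for which their CK limits are equal. Let $\mathcal E^{\rm NTK}$ be the set for which their NTK limits are equal up to translation.

Throughout, a tilde marks the quantities belonging to $\tilde{\mathcal A}$.

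### 3.2 Identification from the Conjugate Kernel

**Theorem 3.2.** *Let $\mathcal A\ne\tilde{\mathcal A}$, with $\theta,\tilde\theta<1$.*

*(a) $\mathcal E^{\rm CK}$ has at most one element.*

*(b) If $\theta^L=\tilde\theta^{\tilde L}$, then $\mathcal E^{\rm CK}$ is empty.*

*(c) $\mathcal E^{\rm CK}$ contains no algebraic law, except for $\delta_1$ when $L=\tilde L=1$ and $\gamma_1=\tilde\gamma_1$.*

By (a), the CK spectra on any two datasets with different spectra determine the entire architecture. By (c), one algebraic input other than $\delta_1$ is enough. By (b), the widths can be estimated from the eigenvalues of a single CK matrix, on any admissible data.

**Corollary 3.3.** *Fix $L$ and $\theta\in(0,1)$. Run (1) from the empirical spectrum of $K_0$, and let $\hat\gamma$ minimize the Lévy distance between the result and the empirical spectrum of $K_L$. The minimum is taken over a compact subset of $(0,\infty)^L$ containing the true ratios. Then $\hat\gamma\to(\gamma_1,\dots,\gamma_L)$ almost surely.*

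The exception allowed in (a) does occur. Put $\Theta=\theta^L$ and $V=\sum_\ell\theta^{2(L-\ell)}\gamma_\ell$, so that $\kappa_2(\mu_L)=\Theta^2\kappa_2(\mu_0)+V$. If $\Theta<\tilde\Theta$, an exceptional input other than $\delta_1$ requires $V>\tilde V$. For wide networks this is the only obstruction.

**Proposition 3.4.** *Suppose $\Theta<\tilde\Theta<1$ and $V>\tilde V$. Multiply every $\gamma_\ell$ and $\tilde\gamma_\ell$ by $\varepsilon^2$. Then $\mathcal E^{\rm CK}$ is nonempty for all sufficiently small $\varepsilon>0$.*

### 3.3 Identification from the Neural Tangent Kernel

**Theorem 3.5.** *Let $\mathcal A\neq\tilde{\mathcal A}$, where $\theta=1$ and $\tilde\theta=1$ are allowed.*

*(a) $\mathcal E^{\rm NTK}$ has at most $2^{L+\tilde L}$ elements. It has at most one if $(L+1)\theta^L\ne(\tilde L+1)\tilde\theta^{\tilde L}$.*

*(b) The uniform law on $[0,2]$ does not belong to $\mathcal E^{\rm NTK}$.*

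*(c) The moments of any law in $\mathcal E^{\rm NTK}$ generate a field of transcendence degree at most $L+\tilde L+2$ over $\mathbb Q$.*

Once $L$ is known, the mean $1+a_\sigma+\dots+a_\sigma^L$ of the NTK limit determines $a_\sigma$. So for the input in (b), the NTK spectrum determines every network parameter on which it depends.

Part (c) covers generic Gaussian data. Fix $\gamma_0$ and a depth bound $L_*$, and let $\pi$ be uniform on $k\ge2L_*+4$ positive points with mean 1. For almost every choice of these points, the moments of $\mathrm{CP}(\gamma_0,\pi)$ have transcendence degree at least $k-1$. This input then separates all architectures of depth at most $L_*$.

### 3.4 Extension to inputs of unknown covariance

**Theorem 3.6.** *Let $\theta,\tilde\theta<1$ and $j=L-\tilde L\ge0$. Let $\mu_0=\mathrm{CP}(\gamma_0,\pi)$ and $\tilde\mu_0=\mathrm{CP}(\tilde\gamma_0,\tilde\pi)$, where $\pi,\tilde\pi\in\mathcal P$ have no atom at 0. Then $\mu_L=\tilde\mu_{\tilde L}$ if and only if*
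$$\tilde{\mathcal A}=(\theta;\gamma_{j+1},\dots,\gamma_L)\quad\text{and}\quad\tilde\mu_0=\mu_j .$$
*If this holds and $\tilde\pi$ has finite support, then $j=0$, $\tilde\gamma_0=\gamma_0$ and $\tilde\pi=\pi$.*

## 4 Examples

### 4.1 Different depths with the same CK spectrum

Take $\theta=\tilde\theta=1/2$. Compare two layers of ratios $(\gamma,\gamma)$ with one layer of ratio $1.1\gamma$. Here $V=1.25\gamma>\tilde V$. For small $\gamma$, exactly one input spectrum therefore gives the two networks the same CK limit, although they have no width in common.

A fixed point of one step of (1) is exceptional for the pair $(\theta;\gamma,\gamma)$, $(\theta;\gamma)$. It is a free perpetuity in the sense of [3]. For $0<\theta<1$, Theorem 3.2(c) shows that no such fixed point in $\mathcal P$ is algebraic. Thus the quartic equation of [14] has no polynomial analogue for the stationary law.

### 4.2 A duality for the NTK

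Theorem 3.6 fails for the NTK. Take one hidden layer, $\theta=1/2$ and white Gaussian inputs. Then *exchanging the input dimension $d_0$ with the width $d_1$ leaves the NTK limit unchanged*. This is verified in Appendix D.4.

## 5 Conclusion

The noise that finite width adds to a kernel spectrum records the layers that produced it. For the CK, two architectures can be confused on at most one input spectrum, and this is sharp. We do not know whether the NTK bound can be lowered to one. We also do not address how large $n$ must be for the early layers of a deep network to be estimated accurately.

## A Overview of the proofs and the layer map

We represent a law by the graph $x=R_\mu(g)$. A network then acts as a map of the $(g,x)$-plane, and an exceptional input is a curve invariant under one network followed by the inverse of the other.

Appendix B follows the poles of an algebraic curve through the layers. Appendix C uses these poles to prove Theorem 3.2(c), and reduces part (b) to (c) by uniformization. Appendix D treats the NTK through a generating function. Appendix E proves Theorem 3.6.

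**Lemma A.1.** *Let $c=(1-\theta)/\theta$ and $x_0=R_{\mu_0}(g_0)$. Define*
$$m_\ell=g_{\ell-1}(x_{\ell-1}+c),\qquad g_\ell=\frac{g_{\ell-1}}{\theta(1+\gamma_\ell m_\ell)},\qquad x_\ell=\theta(1+\gamma_\ell m_\ell)(x_{\ell-1}+c).\tag{5}$$
*Then $x_\ell=R_{\mu_\ell}(g_\ell)$ for small $g_0$. Each step is birational, fixes $(0,1)$, and is biholomorphic near that point.*

*Proof.* Let $\nu=B_\theta\mu_{\ell-1}$, so that $R_\nu(h)=1-\theta+\theta R_{\mu_{\ell-1}}(\theta h)$. With $x=R_{\mu_\ell}(g)$, equation (3) becomes
$$x=uR_\nu(ug),\qquad u=1+\gamma_\ell gx.\tag{6}$$
This is (5) with $g_{\ell-1}=\theta ug$. Since $m_\ell=g_\ell x_\ell$, the last two equations of (5) can be solved rationally for $(g_{\ell-1},x_{\ell-1})$. ∎

Setting $m_0=g_0x_0$, we also have $m_\ell=m_{\ell-1}+cg_{\ell-1}$.

Expanding (6) shows that for $k\ge2$, the cumulant $\kappa_k(\mu_\ell)$ equals $\theta^k\kappa_k(\mu_{\ell-1})$ plus a polynomial in lower cumulants. In particular, each layer is injective on $\mathcal P$, and so is each Marcenko-Pastur map. The first two cases are
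$$\begin{aligned}\kappa_2(\mu_\ell)&=\theta^2\kappa_2(\mu_{\ell-1})+\gamma_\ell,\\ \kappa_3(\mu_\ell)&=\theta^3\kappa_3(\mu_{\ell-1})+3\gamma_\ell\theta^2\kappa_2(\mu_{\ell-1})+\gamma_\ell^2.\end{aligned}\tag{7}$$

## B Propagation of poles and zeros

In this appendix and the next, $0<\theta<1$, so $c>0$.

For an algebraic $\mu\in\mathcal P$, let $\Sigma$ be the compact Riemann surface of the field $\mathbb C(g,R_\mu(g))$. It carries meromorphic functions $g$, $x=R_\mu(g)$ and $m=gx$. Both $g$ and $m$ have a simple zero at the point $o$ given by the original germ, so neither is constant. Counting with multiplicity, we define the following invariants of $\mu$.

- $e(\mu)=\deg g$ and $D(\mu)=\deg m$.
- $Z(\mu)$ is the number of zeros of $g$ at which $m$ is finite. Thus $1\le Z(\mu)\le e(\mu)$.
- $\Delta(\mu)$ is the measure on $\mathbb C$ whose mass at $\xi$ is the number of poles of $g$ at which $x=\xi$.
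- The *age* of a pole $p$ of $m$ is $\operatorname{ord}_px/\operatorname{ord}_pm$. It is positive exactly when $x(p)=\infty$.

The map $B_\theta$ acts by $(g,x,m)\mapsto(g/\theta,\,1-\theta+\theta x,\,m+cg)$, so it preserves $Z$.

Let $\mu_0$ be algebraic. By Lemma A.1, every $\mu_\ell$ is algebraic with the same surface $\Sigma$, and its functions are $g_\ell,x_\ell,m_\ell$. For $\ell\ge1$, call a pole of $g_\ell$ *fresh* if $m_\ell=-1/\gamma_\ell$ there. At a fresh pole, $x_\ell=0$. Call level $j$ *clean* if $\Delta(\mu_j)$ has no mass at $-c$.

**Lemma B.1.** *Let $0\le j<\ell$.*

*(a) The poles of $m_\ell$ of age greater than $\ell-j$ are exactly the poles of $m_j$ of positive age. Their orders are unchanged, and their ages increase by $\ell-j$.*

*(b) The poles of $m_\ell$ of age $\ell-j$ are exactly the poles of $g_j$ with $x_j\in\mathbb C\setminus\{-c\}$. At such a point, $m_\ell$ and $g_j$ have the same order, and*
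$$x_\ell/m_\ell^{\ell-j}=(x_j+c)\prod_{i=j+1}^\ell\theta\gamma_i .$$

*(c) A pole of $g_\ell$ that is not fresh is a pole of $g_j$ of at least the same order, with $x_j=-c$.*

*(d) $Z(\mu_{\ell-1})\ge Z(\mu_\ell)$. If $g_\ell$ has no fresh pole, then $Z(\mu_{\ell-1})\ge Z(\mu_\ell)+D(\mu_\ell)$, and hence $e(\mu_j)>D(\mu_\ell)$.*

*(e) If level $j$ is clean, then all poles of $g_\ell$ are fresh and $D(\mu_\ell)\ge e(\mu_j)$. If moreover $\ell\ge j+2$, then $e(\mu_\ell)>e(\mu_j)$.*

*Proof.* (a), (b). Near a pole of $m_\ell$, (5) gives $x_{\ell-1}+c\sim x_\ell/(\theta\gamma_\ell m_\ell)$. If the age exceeds 1, this tends to infinity, and $m_{\ell-1}/m_\ell=x_{\ell-1}/(x_{\ell-1}+c)\to1$. If the age equals 1, it has a finite nonzero limit, and $g_{\ell-1}=m_\ell/(x_{\ell-1}+c)$ has the order of $m_\ell$. The same formulas give the converses. This proves the case $j=\ell-1$, and the rest follows by induction.

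(c) At a pole of $g_\ell$ that is not fresh, $1+\gamma_\ell m_\ell$ does not vanish. So $g_{\ell-1}=\theta g_\ell(1+\gamma_\ell m_\ell)$ has a pole of at least the same order, and
$$x_{\ell-1}+c=\frac{m_\ell}{1+\gamma_\ell m_\ell}\cdot\frac1{\theta g_\ell}\to0 .$$
Since $x_{\ell-1}=-c\ne0$, this pole is again not fresh, and we may iterate.

(d) At a point where $g_\ell$ and $m_\ell$ are finite,
$$\operatorname{ord}g_{\ell-1}=\operatorname{ord}g_\ell+\operatorname{ord}(1+\gamma_\ell m_\ell).\tag{8}$$
If this order is positive, then $m_{\ell-1}=m_\ell$ at that point. If there is no fresh pole, $g_\ell$ is finite at all $D(\mu_\ell)$ zeros of $1+\gamma_\ell m_\ell$. Summing (8) gives the claims.

(e) Freshness follows from (c). By (a) and (b), each pole of $g_j$ is a pole of $m_\ell$ of at least the same order and of age at least $\ell-j$. This bounds $D(\mu_\ell)$. If the age is at least 2, then $g_\ell=m_\ell/x_\ell$ vanishes there to at least that order. It also vanishes at $o$, which gives the strict inequality. ∎

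## C Analysis of exceptional inputs for the Conjugate Kernel

In Sections C.1 and C.2 we prove Theorem 3.2(c). Assume that $\mu_0$ is algebraic, that $\mathcal A\ne\tilde{\mathcal A}$ with $L\ge\tilde L$, and that $\mu_L=\tilde\mu_{\tilde L}=:\nu$. Every invariant of $\nu$ can then be computed through either network.

### C.1 Algebraic inputs with $\theta\ne\tilde\theta$

**Step 1: level 0 is clean for $\tilde{\mathcal A}$.** Write $\Delta=\Delta(\mu_0)$.

Suppose $L=\tilde L$. Apply Lemma B.1(b) to the poles of $\nu$ of age $L$. We obtain a real affine map $f$ of positive slope, with $f(-c)=-\tilde c$, which carries $\Delta|_{\mathbb C\setminus\{-c\}}$ to $\Delta|_{\mathbb C\setminus\{-\tilde c\}}$. Comparing total masses gives $\Delta(\{-c\})=\Delta(\{-\tilde c\})$, so $f_*\Delta=\Delta$. The $f$-orbit of $-c$ is infinite because $c\neq\tilde c$. Hence both masses are zero.

Suppose $L>\tilde L$. If $m_0$ had poles of positive age, with maximal age $a$, the maximal age for $\nu$ would be both $a+L$ and $a+\tilde L$. So it has none, and $\nu$ has no pole of age greater than $\tilde L$. Lemma B.1(b) for $\mathcal A$ now shows that
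$$x_0=-c\quad\text{at every pole of }g_0.\tag{9}$$
Since $c\ne\tilde c$, the claim follows.

**Step 2: the last widths agree.** By Lemma B.1(e), $D(\nu)\ge e(\mu_0)$, and every pole of $g$ for $\nu$ has $m=-1/\tilde\gamma_{\tilde L}$. By Lemma B.1(d), one of these poles is fresh for $\mathcal A$. Therefore $\gamma_L=\tilde\gamma_{\tilde L}$, and
$$B_\theta\mu_{L-1}=B_{\tilde\theta}\tilde\mu_{\tilde L-1}.\tag{10}$$

**Step 3: conclusion.** Suppose $\tilde L\ge2$. All poles of $\tilde g_{\tilde L-1}$ are fresh, so (10) gives $x_{L-1}=1-\tilde\theta/\theta\neq0$ at every pole of $g_{L-1}$. None of these is fresh, and $m_{L-1}$ has the same order as $g_{L-1}$ at each of them. From $m_L=m_{L-1}+cg_{L-1}$ we get $D(\mu_{L-1})\ge D(\nu)\ge e(\mu_0)$. This contradicts Lemma B.1(d).

Suppose $\tilde L=1<L$. By (10), $Z(\mu_{L-1})=Z(\mu_0)$, so $g_1$ has a fresh pole. This gives a pole of age $L-1$ for $\nu$, and Step 1 forces $L=2$. Evaluating (10) at the fresh pole and using (9) gives $1-\theta=1-\tilde\theta-\tilde\theta c$, that is, $\tilde\theta=\theta^2$. The variances in (10) then differ by $\theta^2\gamma_1>0$, a contradiction.

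If $L=\tilde L=1$, the variances in (10) force $\mu_0=\delta_1$. This is the stated exception.

### C.2 Algebraic inputs with $\theta=\tilde\theta$

Common first layers can be absorbed into $\mu_0$, and common last layers cancel by injectivity.

Suppose this exhausts $\tilde{\mathcal A}$, so that $\mu_L=\mu_0$ with $L\ge1$. Then $Z$ is constant across the layers, so $g_1$ has a fresh pole. Repeating the network $k$ times shows that $\mu_0$ has a pole of age $kL-1$ for every $k\ge2$. This is impossible.

We may therefore assume that $\tilde L\ge1$, $\gamma_1\ne\tilde\gamma_1$ and $\gamma_L\ne\tilde\gamma_{\tilde L}$. Put $\alpha=\tilde\gamma_1/\gamma_1\ne1$. On $\Sigma$ we have
$$\tilde m_1=m_1,\qquad \frac{g_1}{\tilde g_1}=\frac{\tilde x_1}{x_1}=\frac{1+\tilde\gamma_1m_1}{1+\gamma_1m_1}.\tag{11}$$
At each pole of $m_1$ this ratio equals $\alpha$, so the pole has the same age in both networks.

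**Case $L>\tilde L$.** Comparing maximal ages as before, $m_1$ has no pole of positive age. Hence $\nu$ has no pole of age greater than $\tilde L-1$, and Lemma B.1(b) gives $x_1=-c$ at every pole of $g_1$.

These points are poles of $m_1$ and $\tilde g_1$ of the same order, with $\tilde x_1=-\alpha c$. By (11), every other pole of $\tilde g_1$ is fresh. So level 1 is clean for $\tilde{\mathcal A}$, and both $D(\tilde\mu_1)$ and $e(\tilde\mu_1)$ are at least $e(\mu_1)$.

It follows that $D(\nu)\ge e(\mu_1)$, and that no pole of $g$ for $\nu$ has $m=-1/\gamma_L$. This is immediate if $\tilde L=1$, and follows from Lemma B.1(e) otherwise. It contradicts Lemma B.1(d) for $\mathcal A$.

**Case $L=\tilde L$.** By (7), $L\ge2$. Write $\Delta=\Delta(\mu_1)$ and $\tilde\Delta=\Delta(\tilde\mu_1)$. Exchanging the networks if necessary, assume that $r=\tilde\Delta(\mathbb C)-\Delta(\mathbb C)\ge0$.

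We compare these measures in two ways, first by (11) and then by Lemma B.1(b) for the poles of $\nu$ of age $L-1$. This gives
$$\tilde\Delta=\Delta'+r\delta_0=f_*\Delta+r\delta_{-c}.\tag{12}$$
Here $\Delta'$ is the image of $\Delta$ under $x\mapsto\alpha x$, and $f$ is a real affine map of positive slope that fixes $-c$.

Let $\psi(x)=f(x/\alpha)$, and set $y_k=\psi^k(-c)$ and $a_k=\Delta'(\{y_k\})$ for $k\in\mathbb Z$. Since $y_{-1}=-\alpha c\ne y_0$, the $y_k$ are distinct. Evaluating (12) at $y_k$ gives
$$a_k=a_{k-1}+r\mathbf 1\{k=0\}-r\mathbf 1\{y_k=0\}.$$
The $a_k$ are nonnegative and vanish for large $|k|$. Hence $a_{-1}=0$ and $a_0=r$. The first equality says that level 1 is clean for $\mathcal A$. Together with (12), they give
$$\tilde\Delta(\{-c\})=r\le e(\mu_1).$$

By Lemma B.1(e), every pole of $g$ for $\nu$ is fresh for $\mathcal A$, so none is fresh for $\tilde{\mathcal A}$. Lemma B.1(c) for $\tilde{\mathcal A}$ then yields $e(\nu)\le\tilde\Delta(\{-c\})\le e(\mu_1)$. For $L\ge3$, this contradicts Lemma B.1(e).

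It remains to treat $L=2$. Since $\tilde g_2$ has no fresh pole, (8) shows that $g_0$ has at least $D(\nu)\ge e(\mu_1)$ zeros at which $m_1=-1/\tilde\gamma_2$. If $\gamma_1\neq\tilde\gamma_2$, these are also zeros of $g_1$, of the same orders. Together with $o$, they exceed its degree. So $\gamma_1=\tilde\gamma_2$.

Put $\delta=\tilde\gamma_1-\gamma_1\ne0$. Equality of variances gives $\gamma_2=\gamma_1+\theta^2\delta$. Substituting in (7),
$$\kappa_3(\tilde\mu_2)-\kappa_3(\mu_2)=\theta^2(1-\theta)\,\delta\,\big[3\theta^3\kappa_2(\mu_0)+(1+2\theta)\gamma_1+\theta\tilde\gamma_1\big]\ne0 .$$
This contradiction completes the proof of Theorem 3.2(c). ∎

### C.3 General inputs

*Proof of Theorem 3.2(b).* Let $\Theta=\tilde\Theta$ and $\mu_0\in\mathcal E^{\rm CK}$. The exception in (c) has $\Theta\ne\tilde\Theta$, so $\mu_0$ is not algebraic.

Let $F,\tilde F$ be the compositions of the maps (5) for the two networks. The birational map $\Phi=\tilde F^{-1}\circ F$ preserves the germ of the graph of $R_{\mu_0}$. Since $g_L=g_0/\Theta+O(g_0^2)$, it acts on this germ by $g\mapsto g+O(g^2)$.

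Let $\Sigma$ be the analytic configuration of the germ [19]. We recall the construction. Consider pairs $(g(t),x(t))$ of meromorphic germs at $t=0$ that are injective on a punctured neighborhood, modulo changes of the parameter $t$. These pairs form a Hausdorff complex curve, and $\Sigma$ is the connected component containing our germ $o$. The functions $g,x$ are meromorphic on $\Sigma$.

No nonzero polynomial in $(g,x)$ vanishes on an open subset of $\Sigma$, because $\mu_0$ is not algebraic. In particular $\Sigma$ is not compact. Moreover, $\Phi$ and $\Phi^{-1}$ can be composed with every germ in $\Sigma$. This defines an automorphism $\phi$ of $\Sigma$ with $\phi(o)=o$ and $\phi'(o)=1$.

By the uniformization theorem [1], the universal cover of $\Sigma$ is the disc or the plane. Lift $\phi$ to an automorphism fixing a point above $o$. An automorphism of the disc or the plane with a fixed point of derivative 1 is the identity. So $\Phi$ fixes the graph pointwise.

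The graph is Zariski dense, so $F=\tilde F$. Then $\rho_1^{\rm MP}\in\mathcal E^{\rm CK}$, contradicting (c). ∎

*Proof of Theorem 3.2(a).* By (b), we may assume $\Theta\ne\tilde\Theta$. For $k\ge2$, equality of the $k$-th output cumulants expresses $(\Theta^k-\tilde\Theta^k)\kappa_k(\mu_0)$ in terms of lower cumulants of $\mu_0$. Since $\kappa_1=1$, this determines $\mu_0$. ∎

*Proof of Corollary 3.3.* The output moments of (1) are polynomials in the ratios and the input moments, and all supports are uniformly bounded. So the output is jointly continuous in these data. Almost surely, every limit point of $\hat\gamma$ therefore maps $\mu_0$ to $\mu_L$. By Theorem 3.2(b), it is the true vector. ∎

### C.4 Proof of Proposition 3.4

**An invariant curve.** Substitute $g=\xi/\varepsilon$ and $x=1+\varepsilon\eta$. A layer (5) with ratio $\varepsilon^2\gamma$ becomes
$$(\xi,\eta)\mapsto\Big(\frac{\xi}{\theta+\varepsilon\gamma\xi(1+\varepsilon\theta\eta)},\ \ \theta\eta+\frac{\gamma\xi}{\theta}(1+\varepsilon\theta\eta)^2\Big).$$
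Let $\Psi_\varepsilon$ be $F^{-1}\circ\tilde F$ in these coordinates. On any bounded set, it is jointly holomorphic in $(\varepsilon,\xi,\eta)$ for small $\varepsilon$. It fixes the origin, where its derivative is the linear map $\Psi_0$ for every $\varepsilon$.

At $\varepsilon=0$ we have $F(\xi,\eta)=(\xi/\Theta,\ \Theta\eta+V\xi/\Theta)$. So $\Psi_0$ has eigenvalues $\lambda=\Theta/\tilde\Theta<1$ and $1/\lambda$. The eigenvector for $\lambda$ is $(1,v)$, where
$$v=\frac{V-\tilde V}{\tilde\Theta^2-\Theta^2}>0 .$$

We solve $\Psi_\varepsilon(\Gamma(t))=\Gamma(\lambda t)$ with $\Gamma(t)=(t,vt)+\omega(t)$. Here $\omega$ lies in the Banach space of bounded holomorphic maps on $|t|<8/\sqrt v$ with real coefficients and $\omega=O(t^2)$.

The linearization at $\varepsilon=0$, $\omega=0$ is $\omega\mapsto\Psi_0\omega-\omega(\lambda\,\cdot)$. By the Schwarz lemma, $\omega\mapsto\omega(\lambda\,\cdot)$ has norm at most $\lambda^2<\lambda$ in each eigencoordinate of $\Psi_0$. So the linearization is invertible, and the implicit function theorem gives a solution with $\omega\to0$ as $\varepsilon\to0$.

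The resulting curve contains a graph $\eta=\rho_\varepsilon(\xi)$ over $|\xi|\le4/\sqrt v$. The function $\rho_\varepsilon$ has real coefficients, vanishes at 0, and tends uniformly to $v\xi$.

**The curve comes from a law.** Put $J(\xi)=1/\xi+\rho_\varepsilon(\xi)$. Then
$$\frac{\operatorname{Im}J(\xi)}{\operatorname{Im}\xi}=-\frac1{|\xi|^2}+\int_0^1\rho_\varepsilon'\big(\bar\xi+s(\xi-\bar\xi)\big)\,ds .$$
The integral tends to $v$ in $C^1$ on $|\xi|\le2/\sqrt v$. So the right side vanishes on a Jordan curve close to $|\xi|=1/\sqrt v$, and is negative inside it. On this curve $J$ takes values in $[-3\sqrt v,3\sqrt v]$, and inside it $J$ has one simple pole.

By the argument principle, $J$ takes each value outside that interval exactly once inside the curve. The inverse function maps $\mathbb C^+$ to $\mathbb C^-$, commutes with conjugation, and is asymptotic to $1/z$. It is therefore $G_\tau$ for a law $\tau$ on that interval, with $R_\tau=\rho_\varepsilon$.

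Let $Y\sim\tau$. For small $\varepsilon$, the law of $1+\varepsilon Y$ lies in $\mathcal P$ and has $R$-transform $1+\varepsilon\rho_\varepsilon(\varepsilon g)$. The germ of its graph is invariant under $F^{-1}\circ\tilde F$, so it belongs to $\mathcal E^{\rm CK}$. ∎

## D Analysis of exceptional inputs for the Neural Tangent Kernel

### D.1 A generating function

For variables $(g,x)$, set $x_0=x$ and $\alpha_L=1$. For $1\le\ell\le L$, consider the system
$$u_\ell=1+\gamma_\ell g\alpha_\ell x_\ell,\qquad x_\ell=u_\ell(1-\theta+\theta x_{\ell-1}),\qquad\alpha_{\ell-1}=q_{\ell-1}+\theta u_\ell\alpha_\ell.\tag{13}$$
The last two equations express $x_\ell,\alpha_\ell$ as polynomials in $(x,u)$. The first then has a unique solution in $\mathbb R[x][[g]]$. By the implicit function theorem, this solution is analytic and algebraic near $(0,1)$.

Let $P=\sum_{\ell=0}^Lq_\ell x_\ell$. As a polynomial in $(x,u)$, it satisfies $\partial_xP=\alpha_0$ and $u_\ell\partial_{u_\ell}P=\alpha_\ell x_\ell$. So (13) says that $u$ is a critical point of
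$$S=g\Big(P-\sum_{\ell=0}^L q_\ell\Big)+\sum_{\ell=1}^L\gamma_\ell^{-1}(\log u_\ell-u_\ell+1).$$
The critical value $S(g,x)$ therefore satisfies
$$S_x=g\alpha_0,\qquad S_g=P-\sum_\ell q_\ell,\qquad S=\Lambda g(x-1)+O(g^2),$$
where $\Lambda=(L+1)\theta^L$.

Define $I(g,x)=(S_x,x)$ and $O(g,x)=(g,S_g)$. Both maps are invertible, as germs at $(0,1)$ and as substitutions in $\mathbb C[x][[g]]$. Both have Jacobian $S_{gx}$. Hence $T=O\circ I^{-1}$ has Jacobian 1.

**Lemma D.1.** *$T$ maps the graph of $R_{\mu_0}$ to the graph of the $R$-transform of the centered NTK limit.*

*Proof.* We use the following consequence of [8, Section 3.3 and Lemma G.6]. For $\mathbf z\in\mathbb C^-\times\mathbb R^\ell\times(\overline{\mathbb C^-}\setminus\{0\})$, the limit
$$t_\ell(\mathbf z,\mathbf w)=\lim n^{-1}\operatorname{Tr}\Big(z_{-1}+\sum_{j=0}^\ell z_jK_j\Big)^{-1}\Big(w_{-1}+\sum_{j=0}^\ell w_jK_j\Big)$$
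exists almost surely. For $\ell\ge1$, there is $s_\ell\in\mathbb C^+$ such that
$$s_\ell=1/z_\ell+\gamma_\ell\, t_{\ell-1}\big(\mathbf z',(1-\theta,0,\dots,0,\theta)\big),\qquad t_\ell(\mathbf z,(\mathbf w,0))=t_{\ell-1}(\mathbf z',\mathbf w),$$
where $\mathbf z'=(z_{-1}+(1-\theta)/s_\ell,\ z_0,\dots,z_{\ell-2},\ z_{\ell-1}+\theta/s_\ell)$.

Start from $(-z,q_0,\dots,q_L)$ with $z\in\mathbb C^+$, and iterate $\mathbf z\mapsto\mathbf z'$. Write the iterates as $\mathbf z^{(\ell)}=(-\zeta_\ell,q_0,\dots,q_{\ell-1},\alpha_\ell)$, and put $u_\ell=1/(s_\ell\alpha_\ell)$. This gives the third equation of (13), and $\zeta_\ell-\zeta_{\ell-1}=(1-\theta)u_\ell\alpha_\ell$.

Define $g=\lim n^{-1}\operatorname{Tr}(z-N)^{-1}$ and $gx_j=\lim n^{-1}\operatorname{Tr}(z-N)^{-1}K_j$. Then $t_\ell(\mathbf z^{(\ell)},\mathbf w)=-g(w_{-1}+\sum_jw_jx_j)$. The identity $t_\ell(\mathbf z,\mathbf z)=1$ becomes
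$$\zeta_\ell=1/g+\sum_{j<\ell}q_jx_j+\alpha_\ell x_\ell.\tag{14}$$
Subtracting consecutive cases of (14) gives the second equation of (13). The equation for $s_\ell$ then gives the first.

The norms $\|K_j\|$ are bounded, so each $x_j$ is analytic in $g$ near 0, with value 1 there. By the first and third equations of (13), so are $u_\ell$ and $\alpha_\ell$, with $u_\ell=1$ at $g=0$. By uniqueness, these functions are the solution of (13) at $x=x_0(g)$.

For $\ell=L$, (14) says that $P$ is the $R$-transform of the limit spectrum of $N$. For $\ell=0$, together with $\alpha_0g=G_{\mu_0}(\zeta_0/\alpha_0)$, it says that $x_0=R_{\mu_0}(\alpha_0g)$. The lemma now follows from (2). ∎

### D.2 The generating function determines the architecture

**Lemma D.2.** *The coefficient of $g^k$ in $S$ has degree at most $k$ in $x$. If $\mathcal A\ne\tilde{\mathcal A}$, the coefficients of $g^k$ in $S$ and $\tilde S$ differ for some $k\le2^{L+\tilde L}$.*

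*Proof.* Put $y=gx$ and $y_\ell=gx_\ell$. The first two equations of (13) become
$$u_\ell=1+\gamma_\ell\alpha_\ell y_\ell,\qquad y_\ell=u_\ell\big((1-\theta)g+\theta y_{\ell-1}\big).$$
So $S$ is a power series in $(g,y)$, which proves the degree bound.

Now set $g=0$ with $y$ fixed, and write $p_\ell=q_\ell y_\ell$ and $v_\ell=\alpha_\ell y_\ell$. Then
$$p_L=v_L=:t,\qquad p_{\ell-1}=\frac{p_\ell}{1+\gamma_\ell v_\ell},\qquad v_{\ell-1}=v_\ell+p_{\ell-1}.\tag{15}$$
Also $p_0=\theta^Ly$ and $v_0=\sum_kkb_ky^k$, where $b_k$ is the coefficient of $g^kx^k$ in $S$. Each step of (15) is a quadratic birational map. So $t\mapsto(y,v_0)$ birationally parametrizes an irreducible plane curve $\mathcal C$ of degree at most $2^L$.

We claim that $v_\ell/p_\ell=1$ at every pole of $p_\ell$, and that $v_\ell=-1/\gamma_\ell$ at every pole of $p_{\ell-1}$. The first statement is clear for $\ell=L$. If it holds for $\ell$, then $p_{\ell-1}$ is finite at the poles of $p_\ell$, which gives the second statement. That in turn gives the first statement for $\ell-1$.

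The architecture can now be read from $\mathcal C$. The value of $v_0/y$ at any pole of $y$ is $\theta^L$, so we know $(p_0,v_0)$. Given $(p_{\ell-1},v_{\ell-1})$, form $v_\ell=v_{\ell-1}-p_{\ell-1}$. This vanishes identically exactly when $\ell=L+1$, since $v_\ell=(L-\ell+1)t+O(t^2)$. Otherwise, its value at a pole of $p_{\ell-1}$ gives $\gamma_\ell$, and hence $p_\ell$.

Thus $\mathcal C\ne\tilde{\mathcal C}$. By Bézout's theorem, $v_0(y)-\tilde v_0(y)$ vanishes at 0 to order at most $2^{L+\tilde L}$. ∎

### D.3 Proof of Theorem 3.5

Let $\Phi=\tilde T^{-1}\circ T$. Let $\mathcal F$ be the set of formal series $\rho\in\mathbb C[[g]]$ with $\rho(0)=1$ whose graph is invariant under $\Phi$. By Lemma D.1, the map $\mu_0\mapsto R_{\mu_0}$ embeds $\mathcal E^{\rm NTK}$ in $\mathcal F$.

**Part (a).** Consider the image under $T$ of the graph of $\sum\kappa_kg^{k-1}$. For $k\ge2$, its coefficient of $g^{k-1}$ is $\Lambda^k\kappa_k$ plus a polynomial in the earlier $\kappa_j$. If $\Lambda\ne\tilde\Lambda$, this gives $|\mathcal F|\le1$.

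Suppose $\Lambda=\tilde\Lambda$. By Lemma D.2, $S-\tilde S=g^kh(x)+O(g^{k+1})$, where $2\le k\le2^{L+\tilde L}$ and $h$ is a nonzero polynomial of degree at most $k$. Solving $\tilde S_g(g,\tilde x)=S_g(g,x)$ gives $\tilde x=x+k\Lambda^{-1}g^{k-1}h(x)+O(g^k)$. Then $\tilde S_x(g,\tilde x)=S_x(g,x)+O(g^k)$. Hence
$$\Phi(g,x)=\big(g+O(g^k),\ \ x+k\Lambda^{-k}g^{k-1}h(x)+O(g^k)\big).\tag{16}$$

Let $\Phi^*$ denote substitution by $\Phi$ in $\mathbb C[x][[g]]$. The operator $\Phi^*-1$ raises the order in $g$ by at least $k-1$. So the series $\mathcal D=\log\Phi^*$ converges $g$-adically, and $e^{t\mathcal D}$ is polynomial in $t$ modulo each power of $g$.

For integer $t$, the operator $e^{t\mathcal D}$ is a ring automorphism of Jacobian 1. The same therefore holds for all $t$. Differentiating at $t=0$ shows that $\mathcal D$ is a divergence-free derivation. Consequently
$$\mathcal D=H_g\partial_x-H_x\partial_g,\qquad H=\int_0^g\mathcal Dx\,dg=\Lambda^{-k}g^kh(x)+O(g^{k+1}).$$

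Let $\rho\in\mathcal F$. The ideal of series vanishing on its graph is closed and is preserved by $\Phi^*$, hence by $\mathcal D$. Applying $\mathcal D$ to $x-\rho(g)$ gives $\frac d{dg}H(g,\rho(g))=0$. So $\rho$ is a root of $g^{-k}H$.

Since $\mathbb C[[g]]$ is a domain, distinct roots $\rho_1,\dots,\rho_M$ give a factor $\prod_i(x-\rho_i(g))$ of $g^{-k}H$. Setting $g=0$ shows that $(x-1)^M$ divides $h$. Therefore $|\mathcal F|\le k\le2^{L+\tilde L}$.

**Part (b).** We use Ax's theorem [2]: if $y_1,y_2\in g\,\mathbb C[[g]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,y_2,e^{y_1},e^{y_2})$ has transcendence degree at least 3 over $\mathbb C$.

The uniform law on $[0,2]$ has $R(g)=1+\coth g-1/g$, whose graph is Zariski dense. Suppose this graph is invariant under the algebraic germ $\Phi=(\Phi_1,\Phi_2)$, and put $\phi(g)=\Phi_1(g,R(g))$. Then $\phi$ and $R(\phi)$ are algebraic over $\mathbb C(g,e^{2g})$, and hence so is $e^{2\phi}$. Ax's theorem forces $\phi(g)=\lambda g$, where $\lambda=\phi'(0)=\tilde\Lambda/\Lambda>0$.

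An algebraic germ that vanishes on a Zariski dense set is zero, because the constant term of its minimal polynomial vanishes there. So $\Phi_1=\lambda g$. Since the Jacobian is 1, $\Phi_2=x/\lambda+f(g)$ with $f$ algebraic. Invariance of the graph gives
$$f(g)=1-\lambda^{-1}+\coth(\lambda g)-\lambda^{-1}\coth g .$$
This has infinitely many poles unless $\lambda=1$. Thus $\Lambda=\tilde\Lambda$ and $\Phi$ is the identity, contradicting (16).

**Part (c).** The set $\mathcal F$ is defined by polynomial equations in the coefficients of $\rho$, over the field $\mathbb K$ generated by the $L+\tilde L+2$ parameters. So $\operatorname{Aut}(\mathbb C/\mathbb K)$ permutes $\mathcal F$. Since $\mathcal F$ is finite, each coefficient has a finite orbit and is algebraic over $\mathbb K$. Moments and free cumulants generate the same field, which proves (c). ∎

### D.4 The duality of Section 4.2

For white Gaussian inputs, the relation $x_0=R_{\mu_0}(\alpha_0g)$ reads $x_0=1+\gamma_0g\alpha_0x_0$. Write $u_0=x_0$. For $L=1$ and $\theta=1/2$, the $R$-transform of the limit spectrum of $N$ is then
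$$P=\tfrac12(u_0+u_1+u_0u_1),\qquad\text{where}\quad u_\ell=1+\gamma_\ell\, g\,u_\ell\,\partial_{u_\ell}P\quad(\ell=0,1).$$
This system is symmetric under exchanging the indices 0 and 1, and $r_+$ does not depend on the dimensions. ∎

## E Inputs of unknown covariance

We prove Theorem 3.6. Put $\pi_0=\pi$ and $\pi_\ell=B_\theta\,\mathrm{CP}(\gamma_{\ell-1}/\gamma_\ell,\pi_{\ell-1})$. None of these laws has an atom at 0.

We first show by induction that $\mu_\ell=\mathrm{CP}(\gamma_\ell,\pi_\ell)$. By the induction hypothesis and (4), the law $\nu=B_\theta\mu_{\ell-1}$ has $R_\nu(h)=R_{\pi_\ell}(\gamma_\ell h)$. With $w=\gamma_\ell ug$, equation (6) gives $1/w+R_{\pi_\ell}(w)=1/(\gamma_\ell g)$. Hence $w=G_{\pi_\ell}(1/(\gamma_\ell g))$, which means
$$u=\int\frac{d\pi_\ell(t)}{1-\gamma_\ell tg}.$$
Then $x=(u-1)/(\gamma_\ell g)$ has the form (4), as claimed.

Next, a law $B_\theta\mathrm{CP}(\gamma,\pi)$ with $0<\theta\le1$ and $\pi(\{0\})=0$ determines $(\theta,\gamma,\pi)$. Indeed, its cumulants $\kappa_{k+1}$, $k\ge0$, are the moments of the compactly supported measure
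$$\tau=(1-\theta)\delta_0+\theta\int t\,\delta_{\theta\gamma t}\,d\pi(t).$$
From $\tau$ we recover $1-\theta=\tau(\{0\})$, then $1/\gamma=\int_{s>0}s^{-1}d\tau(s)$, and then $\pi$.

Suppose $\mu_L=\tilde\mu_{\tilde L}$. Apply this fact first to $\mu_L$, and then to $\pi_L,\pi_{L-1},\dots,\pi_{j+1}$. We obtain $\theta=\tilde\theta$ and $(\tilde\gamma_\ell,\tilde\pi_\ell)=(\gamma_{\ell+j},\pi_{\ell+j})$ for $0\le\ell\le\tilde L$. This proves the "only if" statement, and the converse is immediate from (1).

Finally, $\mathrm{CP}(\gamma,\pi)$ has a density on $(0,\infty)$ [17], and this density is nonzero because the mean is 1. So $\pi_j$ has infinite support for $j\ge1$. If $\tilde\pi=\pi_j$ has finite support, then $j=0$. ∎
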